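# How Often Can Stale Star Subgradients Be Reused? A Series Test for Semistrictly Quasi-Convex Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the delayed star subgradient method with a constant step size $\alpha$. The problem is continuous and semistrictly quasi-convex, and its solution set contains a ball of radius $\delta$ in $\mathbb R^n$. Suppose that, among the $t$ iterations following any moment, at most $\lceil\mu(t)\rceil$ use star subgradients from before that moment, where $\mu(1)=1$, $\mu(t)$ is nondecreasing and $\mu(t)/t$ is nonincreasing. For each fixed $n\ge4$, we prove that some positive ratio $\alpha/\delta$ guarantees finite termination for all such problems and delays if and only if $\sum_t(\mu(t)/t)^2<\infty$. Necessity is shown by periodic runs on convex problems. If the delays are at most $\tau$ and stale steps are at least $q$ iterations apart, the critical ratio has order $1/(1+\tau/q^2)$ for each fixed $n\ge3$. The sufficient condition extends to certain random delays with infinite mean.

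**Keywords:** delay; quasi-convex optimization; star subgradient; finite termination; lower bound; self-contracted curve

## 1. Introduction

This paper concerns the problem

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&x\in X,\end{array}\tag{1}$$

for a continuous quasi-convex function $f:\mathbb R^n\to\mathbb R$ and a closed convex set $X$. The solution set $X^*$ is assumed nonempty, and $f^*$ is the optimal value. A main source of such problems is fractional programming.

The star subgradient method solves (1) by projected steps along unit normals to sublevel sets; see Kiwiel [1], Konnov [2], and Hu et al. [3]. Pankoon and Nimana [4] allowed step $k$ to use a normal that is $\tau_k\le\tau$ iterations old. When $X^*$ contains a ball of radius $\delta$, they proved finite termination for constant step sizes $\alpha<2\delta/(2\tau+3)$ [4] (Theorem 5). They left open how many times a star subgradient can be reused.

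Bounds in terms of the largest delay are classical in convex optimization [5]. Summing the delays, as in [6], replaces the largest delay by the average delay. Further robustness has been obtained by discarding or damping stale gradients [7–9], or by tuning diminishing step sizes to the growth of the delays [10]. For the unmodified constant-step method on (1), the average delay gives the best published guarantee known to us.

We show that in fixed dimension the answer is different for semistrictly quasi-convex objectives, and we find the limit of the improvement. Let a budget $\mu(t)$ bound how many of the $t$ steps after any moment use star subgradients from before that moment. Our results are as follows.

- In every dimension $n$, the method terminates if $\alpha<\delta/(C_nQ)$, where $Q=1+\sum_t(\mu(t)/t)^2$ and $C_n$ depends only on $n$ (Corollary 1). For independent, identically distributed delays, $\mathbb E\min\{\tau_0,\tau_1\}$ takes the place of the mean delay (Corollary 2).
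- For $n\ge4$ and budgets with the monotonicity properties in the abstract, finiteness of $Q$ is also necessary for one ratio $\alpha/\delta$ to serve all problems and all delays within the budget (Theorem 3). Thus $\sqrt t/(\ln t)^\gamma$ reuses are tolerable exactly when $\gamma>1/2$.
- For fixed $n\ge3$, delays at most $\tau$, and stale steps at least $q$ apart, the critical step size has order $\delta/(1+\tau/q^2)$ (Corollary 3). When $\tau=q^2$, this is of order $\delta$. The average delay gives $\delta/\sqrt\tau$, and [4] gives $\delta/\tau$.

The main tool is a bound on the displacements of the iterates, summed over all length scales. One of its two steps adapts the length estimate for self-contracted curves [11,12]. We also compare iterates with other iterates, as is common in last-iterate analysis [13]. In that setting, without delays, Beretta et al. [14] showed that fixing the dimension improves the worst case. Our examples are turned into convex functions by Afriat's construction [15].

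Section 2 fixes notation. Section 3 proves the sufficient conditions, Section 4 constructs the examples, and Section 5 concludes.

## 2. Preliminaries

We write $P_X$ for the metric projection, $\mathcal B(x;\delta)$ for the open Euclidean ball, and $\mathbb D:=\{1,2,4,\dots\}$. A *star subgradient* of $f$ at $x$ is a vector $g$ such that

$$\langle g,y-x\rangle\le0\qquad\text{whenever }f(y)<f(x).$$

Unit star subgradients always exist [4] (Fact 1). The function $f$ is *semistrictly quasi-convex on $X$* if $x,y\in X$ and $f(y)<f(x)$ imply $f((1-\lambda)x+\lambda y)<f(x)$ for all $\lambda\in(0,1]$. Convex functions have this property. So does the ratio of a convex function to a positive affine function, which covers the Cobb–Douglas problem of [4] after a change of sign.

The *positive variation* of a Lipschitz function $\psi$ on an interval $I$ is $\int_I\max\{\psi',0\}$. We use two standard facts.

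**Fact 1.** *For $\varepsilon>0$, there are at most $(1+2/\varepsilon)^n$ unit vectors such that every unit vector in $\mathbb R^n$ is within $\varepsilon$ of one of them.*

**Fact 2** ([16], Theorem 326). *If $\phi_u\ge0$, then $\sum_{t\ge1}\big(\frac1t\sum_{u=1}^t\phi_u\big)^2\le4\sum_{u\ge1}\phi_u^2$.*

## 3. Algorithm and Convergence Results

The following assumption is in force throughout this section.

**Assumption 1.** *The objective of (1) is semistrictly quasi-convex on $X$.*

The method is DSSM-II of [4] with a constant step size and possibly unbounded delays.

> **Algorithm 1** Delayed star subgradient method
>
> **Initialization:** Choose $\alpha>0$, nonnegative integers $\{\tau_k\}_{k\ge0}$, and $x_0\in X$. Put $s(k):=\max\{k-\tau_k,0\}$.
>
> **Iterative step:** If $x_k\in X^*$, stop. Otherwise set
> $$x_{k+1}:=P_X(x_k-\alpha g_{s(k)}),$$
> where $g_j$ denotes a unit star subgradient of $f$ at $x_j$.

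Step $k$ is *fresh* if $\tau_k=0$ and *stale* otherwise. For integers $c\ge0$ and $t\ge1$, let

$$N(c,t):=\#\{k:\ c\le k<c+t,\ \ k-\tau_k<c\}.$$

A *budget* is a nondecreasing function $\mu:\{1,2,\dots\}\to[0,\infty)$. The delays *respect* $\mu$ if $N(c,t)\le\lceil\mu(t)\rceil$ for all $c$ and $t$. Define

$$Q=Q(\mu):=1+\sum_{t=1}^\infty\frac{\mu(t)^2}{t^2},\qquad Y_c:=\sup_{t\ge1}\max\{N(c,t)-\mu(t),0\}.$$

Since $\sum_{u\ge t}u^{-2}\ge1/t$ and $\sum_{t\le u<2t}u^{-2}\ge1/(2t)$, monotonicity gives

$$\mu(t)^2\le Qt\quad\text{for all }t,\qquad\sum_{t\in\mathbb D}\frac{\mu(t)^2}{t}\le2(Q-1).\tag{2}$$

**Remark 1.** *(i) Delays bounded by $\tau$ respect $\mu(t)=\min\{t,\tau\}$, for which $Q\le1+2\tau$.*

*(ii) If the delays respect $\mu$, then $Y_c\le1$ for all $c$. Larger excesses are needed only for random delays.*

Put $d_k:=\|x_k-x_{s(k)}\|$. The inequality below is the one underlying [4] (Lemma 3).

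**Lemma 1.** *If $x_0,\dots,x_k\notin X^*$ and $y\in X$, then*

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2+\alpha^2+2\alpha d_k-2\alpha\langle g_{s(k)},x_{s(k)}-y\rangle.\tag{3}$$

*The inner product is nonnegative whenever $f(y)\le f(x_{s(k)})$.*

**Proof.** For (3), use the nonexpansiveness of $P_X$, expand the square, and apply the Cauchy–Schwarz inequality. The last claim holds by definition if $f(y)<f(x_{s(k)})$. If the values are equal, then $f(y)>f^*$. By Assumption 1, the other points of a segment from $y$ to a solution have smaller values. Apply the definition to these points and let them tend to $y$. □

### 3.1. Anchored Paths

Call a Lipschitz path $\gamma:[0,S]\to\mathbb R^n$ *anchored* if every closed interval $I\subset[0,S]$ has an *anchor*. This is a point $y\in\gamma(I)$ such that, with $r(t):=\|\gamma(t)-y\|$, the positive variation of $\max\{r,\sqrt u\}$ is at most $4\sqrt u$ on every subinterval of $I$ of length $u$. In particular,

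$$r(t')\le r(t)+5\sqrt{t'-t}\qquad\text{for }t\le t'\text{ in }I.\tag{4}$$

Let $t\le t'\le t''$ and take an anchor of $[t,t'']$. Since $r$ vanishes somewhere in this interval, $r(t'')\le5\sqrt{t''-t}$. Together with (4) and the triangle inequality, this yields

$$\|\gamma(t')-\gamma(t'')\|\le\|\gamma(t)-\gamma(t'')\|+15\sqrt{t''-t}.\tag{5}$$

For $R>0$, put $t_0=0$, and let $t_i$ be the first time after $t_{i-1}$ with $\|\gamma(t_i)-\gamma(t_{i-1})\|=R$. Let $J(R)$ be the number of these *exit times* $t_1,t_2,\dots$. They cut $[0,S]$ into pieces whose images have diameter at most $2R$.

**Lemma 2.** *There is a constant $\Gamma_n=(n+1)^{O(n)}$ such that every anchored path $\gamma:[0,S]\to\mathbb R^n$ of diameter $\Delta$ satisfies*

$$E:=\sum_{R\in\mathbb D}R^2J(R)\le\Gamma_n(S+\Delta^2).$$

**Proof.** Put $\theta=(n+1)^{-1/2}$, and let $A$ be the least integer exceeding $13\theta^{-1}(1+4/\theta)^n$. Take $K\in\mathbb D$ with $2A\le K<4A$, and set

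$$H=AK,\qquad\eta=\frac1{540^2K^2H}.$$

At scale $R$, call $i\in\{1,\dots,J(R)-1\}$ *slow* if $t_i-t_{i-1}\ge\eta R^2$. Let $J_s(R)$ be the number of slow indices.

**Step 1.** We prove that

$$J(R)\le H\big(J_s(R)+J(KR)+1\big).\tag{6}$$

Suppose that $H$ consecutive indices $i_0+1,\dots,i_0+H\le J(R)-1$ are not slow, and that the points $p_i=\gamma(t_{i_0+i})$, $0\le i\le H$, form a set of diameter at most $2KR$. By (5),

$$\|p_j-p_l\|\le\|p_i-p_l\|+\frac R{36K}\qquad(i\le j\le l).$$

For $i<j$ we obtain $R\le\|p_i-p_j\|+\|p_{i+1}-p_j\|\le2\|p_i-p_j\|+R/36$, so $\|p_i-p_j\|\ge R/3$. Hence, for $i<j\le l$,

$$2\langle p_j-p_i,p_l-p_i\rangle=\|p_j-p_i\|^2+\|p_l-p_i\|^2-\|p_j-p_l\|^2\ge\frac{R^2}9-4KR\cdot\frac R{36K}=0.$$

Fix $i<H$. Let $v$ be the point of least norm in the convex hull of the unit vectors $e_j=(p_j-p_i)/\|p_j-p_i\|$, $j>i$. By Carathéodory's theorem, $v$ is a convex combination of at most $n+1$ of them. Their inner products are nonnegative, so $\|v\|\ge\theta$. Minimality gives $\langle v/\|v\|,e_j\rangle\ge\theta$. Thus one of the vectors $w$ of Fact 1, with $\varepsilon=\theta/2$, satisfies

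$$\langle w,p_j-p_i\rangle\ge\theta R/6\qquad\text{for all }j>i.$$

By the diameter bound, a given $w$ serves at most $1+12K/\theta\le13K/\theta$ indices $i$. Therefore $H<AK$, a contradiction.

It follows that each group of $H$ consecutive indices contains a slow index, or has an exit time of scale $KR$ in the interior of its time span. Counting disjoint groups proves (6).

**Step 2.** We prove that

$$\eta\sum_{R\in\mathbb D}R^2J_s(R)\le38\cdot5^nS.\tag{7}$$

For a slow index $i$ at scale $R$, let $I=[t_{i-1},t_{i+1}]$. Take an anchor $y$ of $I$ and put $r=\|\gamma-y\|$. Then $r\le3R$ on $I$, and $r(b)\ge R/2$ for some $b\in\{t_i,t_{i+1}\}$. Call $V=[b-\eta R^2,b]\subset I$ the *window* of $(R,i)$. By (4), $r\ge R/4$ on $V$. The positive variation of $r$ on $V$ is therefore at most $4\sqrt\eta R\le R/2$, and its total variation on $V$ is at most $4R$.

Let $\nu(t)$ be the number of windows, over all scales in $\mathbb D$, that contain $t$. The left side of (7) is $\int\nu$. Two windows containing $t$, with anchors $y$ and $y'$, are *aligned at $t$* if the angle between $y-\gamma(t)$ and $y'-\gamma(t)$ is at most $\pi/3$. By Fact 1, the unit sphere can be split into at most $5^n$ sets of diameter at most $1$. Hence at least $5^{-n}\nu(t)^2$ ordered pairs, including equal pairs, are aligned at $t$.

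Fix a window $V$ of scale $R$. We bound the time for which it is aligned with $V'$, summed over all windows $V'$ of scales $R'\le R$. At each scale, almost every time lies in at most two of the intervals $I'$. The scales $R/16\le R'\le R$ thus contribute at most $10|V|$.

Now let $R'\le R/32$, and let $V'$ be aligned with $V$ at $t$. Write $r=r(t)$ and $r'=\|y'-\gamma(t)\|$. Then $R'/4\le r'\le3R'\le r/2$, so

$$\|y'-y\|^2\le r^2-rr'+r'^2\le(r-r'/4)^2.$$

Both $y'$ and $\gamma(t)$ belong to $\gamma(I')$. Consequently $\|\gamma-y\|$ has variation at least $R'/16$ on $I'$. At most $128R/R'$ such intervals $I'$ can be contained in $V$. Any other one contains an endpoint of $V$, and there are at most six of those. These scales therefore contribute at most

$$\sum_{R'\in\mathbb D,\ R'\le R/32}129\,\frac R{R'}\,\eta R'^2\le9|V|.$$

Summing over $V$ and counting both orders gives $5^{-n}\int\nu^2\le38\int\nu$. Since $(\int\nu)^2\le S\int\nu^2$, we obtain (7).

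Finally, $J(R)=0$ for $R>\Delta$. Multiply (6) by $R^2$ and sum over $R\in\mathbb D$ with $R\le\Delta$ to get

$$E\le\frac{38\cdot5^nH}{\eta}S+\frac H{K^2}E+\frac43H\Delta^2.$$

As $H/K^2\le1/2$ and $E$ is finite, the lemma holds with $\Gamma_n=76\cdot5^nH/\eta$. □

### 3.2. Finite Termination

The iterates form an anchored path once each step is given a suitable duration.

**Lemma 3.** *Let $\alpha=1$ and $x_0,\dots,x_{T-1}\notin X^*$. Suppose that $w_k:=Q+Y_k^2+2d_k$ is finite for $k<T$. The polygonal path through $x_0,\dots,x_T$ that traverses step $k$ at constant speed in time $w_k$ is anchored.*

**Proof.** Given $I$, let $y$ have the least objective value among the iterates whose times lie in $I$. If there are none, take any $y\in\gamma(I)$. Consider a subinterval of length $u>0$, and put $\psi=\max\{\|\gamma-y\|,\sqrt u\}$.

Every step has length at most $1$ and duration at least $1$. The incomplete steps in the subinterval, of which there are at most two, contribute at most $\min\{u,2\}\le\sqrt{2u}$ to the positive variation of $\psi$.

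Let $c,\dots,c+t-1$ be the complete steps, if any. Then $Qt+Y_c^2\le u$. By (2), the steps with $s(k)<c$ contribute at most

$$N(c,t)\le\sqrt{Qt}+Y_c\le\sqrt{2u}.$$

For each remaining step, $f(y)\le f(x_{s(k)})$, so Lemma 1 gives $\|x_{k+1}-y\|^2\le\|x_k-y\|^2+w_k$. For $z=(1-\lambda)x_k+\lambda x_{k+1}$ with $0\le\lambda\le1$, it follows that

$$\|z-y\|^2\ge\|x_{k+1}-y\|^2-(1-\lambda)w_k-\lambda(1-\lambda)\ge\|x_{k+1}-y\|^2-w_k.$$

The function $\psi$ is convex during this step. Its positive variation there is its final value minus its minimum, which is at most $w_k/(2\sqrt u)$. These steps contribute at most $\sqrt u/2$ in total. Since $2\sqrt2+1/2<4$, the point $y$ is an anchor. □

**Theorem 1.** *There is a constant $C_n=(n+1)^{O(n)}$ with the following property. Let Assumption 1 hold, let $Q(\mu)<\infty$, and let $T\ge1$ satisfy $\sum_{c<T}Y_c^3\le T$. If $x_0,\dots,x_{T-1}\notin X^*$, then for every $x^*\in X^*$,*

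$$\frac1T\sum_{k<T}\langle g_{s(k)},x_{s(k)}-x^*\rangle\le\frac{\|x_0-x^*\|^2}{\alpha T}+C_nQ\alpha.\tag{8}$$

**Proof.** By rescaling, assume $\alpha=1$. Put $\rho=\|x_0-x^*\|$ and $D=\sum_{k<T}d_k$, and consider the path of Lemma 3. Since $\sum_{c<T}Y_c^2\le T$, its duration satisfies $S\le2QT+2D$. Lemma 1 gives $\|x_k-x^*\|^2\le\rho^2+S$, so $\Delta^2\le4(\rho^2+S)$. By Lemma 2,

$$E\le5\Gamma_n(2QT+2D+\rho^2).\tag{9}$$

We now bound $D$ in terms of $E$. For $R\in\mathbb D$, let $m_R$ count the indices $k<T$ with $d_k>2R$. Then

$$D\le2T+2\sum_{R\in\mathbb D}R\,m_R.$$

If $J(R)=0$, then $m_R=0$. Otherwise $1\le J(R)\le T$, because the path has length at most $T$. In that case choose $t=t(R)\in\mathbb D$ with $t\le T/J(R)<2t$.

Cut $\{0,\dots,T-1\}$ at the exit times of scale $R$ and at the multiples of $t$. This produces at most $J(R)+\lceil T/t\rceil\le3T/t$ groups of consecutive indices. Each group has at most $t$ indices, and its iterates are within $2R$ of one another. In a group starting at $c$, the inequality $d_k>2R$ forces $s(k)<c$, which happens at most $\mu(t)+Y_c$ times. By Hölder's inequality, these values $Y_c$ sum to at most $(3T/t)^{2/3}T^{1/3}$. Thus

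$$m_R\le\frac{3T\bar\mu(t)}t,\qquad\text{where }\bar\mu(t):=\mu(t)+t^{1/3}.$$

By (2), $\sum_{t\in\mathbb D}\bar\mu(t)^2/t\le10Q$.

For each value $t$ taken by $t(R)$, let $R_t$ be the largest scale with that value. The scales with that value sum to at most $2R_t$, and $T/t<2J(R_t)$. The Cauchy–Schwarz inequality gives

$$D\le2T+12\Big(\sum_t\frac{TR_t^2}t\Big)^{1/2}\Big(T\sum_t\frac{\bar\mu(t)^2}t\Big)^{1/2}\le2T+\sqrt{2880\,QTE}.$$

Insert (9) and use $\sqrt{ab}\le a+b/4$ to obtain

$$D\le2T+14400\,\Gamma_nQT+\tfrac14(2QT+2D+\rho^2).$$

Hence $D\le\rho^2/2+(5+28800\,\Gamma_n)QT$. Summing (3) with $y=x^*$ bounds the sum in (8) by $\rho^2/2+T/2+D$. The theorem follows with $C_n=6+28800\,\Gamma_n$. □

**Corollary 1.** *Let Assumption 1 hold, let $x^*\in X^*$, and let the delays respect a budget with $Q<\infty$.*

*(i) If $\mathcal B(x^*;\delta)\subset X^*$ and $\alpha<\delta/(C_nQ)$, then Algorithm 1 stops after at most $\|x_0-x^*\|^2/(\alpha(\delta-C_nQ\alpha))$ steps.*

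*(ii) If $f(y)-f^*\le L\|y-x^*\|^p$ on $\mathbb R^n$, with $L,p>0$, then the best objective error among the iterates with $k<T$ is at most $L\big(\|x_0-x^*\|^2/(\alpha T)+C_nQ\alpha\big)^p$.*

**Proof.** Let $x_j\notin X^*$ and $a=\langle g_j,x_j-x^*\rangle\ge0$. As in [2], the definition of $g_j$ gives $f(x^*+a'g_j)\ge f(x_j)$ for every $a'>a$. This implies $a\ge\delta$ in case (i), and $f(x_j)-f^*\le La^p$ in case (ii). Apply Theorem 1 and Remark 1(ii). □

**Corollary 2.** *Let Assumption 1 hold and $\mathcal B(x^*;\delta)\subset X^*$. Let the delays be independent and identically distributed, with $M:=\mathbb E\min\{\tau_0,\tau_1\}<\infty$. If $\alpha<\delta/(70C_n(1+M))$, then Algorithm 1 stops almost surely.*

**Proof.** Put $\phi_u=\mathbb P(\tau_0\ge u)$, so that $M=\sum_{u\ge1}\phi_u^2$. The count $N(c,t)$ is a sum of independent indicators with total mean $\sum_{u=1}^t\phi_u$. Take

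$$\mu(t)=2\sum_{u=1}^t\phi_u+2\ln t+3.$$

Then $\mathbb Ee^{N(c,t)-\mu(t)}\le e^{-3}t^{-2}$. Since $\max\{a,0\}^3\le6e^a$, we get $\mathbb EY_c^3\le6e^{-3}\sum_tt^{-2}<1$. By the ergodic theorem, almost surely $\sum_{c<T}Y_c^3\le T$ for all large $T$. Fact 2 gives

$$Q\le1+32M+2\sum_t(2\ln t+3)^2t^{-2}\le70(1+M).$$

If the method never stopped, letting $T\to\infty$ in (8) would give $\delta\le C_nQ\alpha$, a contradiction. □

**Remark 2.** *Corollary 2 covers $\mathbb P(\tau_0\ge u)=u^{-\beta}$ for every $\beta>1/2$. For $\beta\le1$, the mean delay is infinite.*

## 4. Cycling Examples

Let $\mathcal D$ be a class of delay sequences. Its *critical ratio* $a_n(\mathcal D)$ is the supremum of all $a\ge0$ such that Algorithm 1 stops whenever $\alpha<a\delta$. Here termination is required for all delays in $\mathcal D$, all starting points and choices of star subgradients, and all problems in $\mathbb R^n$ that satisfy Assumption 1 and have a ball of radius $\delta$ in $X^*$. We write $a_n(\mu)$ for the class of delays respecting $\mu$. Corollary 1 says that

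$$a_n(\mu)\ge\frac1{C_nQ(\mu)}.\tag{10}$$

### 4.1. From Cycles to Convex Problems

An *ordered cycle* of period $P$ in $\mathbb R^d$ consists of points $u_0,\dots,u_P$, indices $s(k)\in\{0,\dots,k\}$ for $k<P$, and vectors $b_j$ for $j\in U:=\{s(k):k<P\}$. We require:

(a) $u_0=u_P=0$, $u_{k+1}=u_k-b_{s(k)}$, and $\|b_j\|<1$;

(b) $b_i=b_j$ whenever $i,j\in U$ and $u_i=u_j\ne0$;

(c) the set $\{u_j:j\in U\}$ has a total order $\prec$, with least element $0$, such that $u_i\prec u_j$ implies $\langle b_j,u_i-u_j\rangle<0$.

Thus a fresh step at the origin may use any vector of norm less than $1$, including zero. The *gain* of the cycle is

$$G:=\frac1P\sum_{k<P}\langle b_{s(k)},u_{s(k)}\rangle.$$

Every term is nonnegative by (c). The delays of the cycle are $k-s(k)$, repeated periodically.

**Lemma 4.** *Let an ordered cycle in $\mathbb R^d$ have gain $G>0$. Let $n\ge d+2$, $\delta>0$ and $\alpha>2\delta/G$. There are a half-space $X\subset\mathbb R^n$ and a convex, Lipschitz, coercive function $f$ such that $X^*$ is a closed ball of radius $\delta$ and Algorithm 1, with the delays of the cycle, has a periodic run outside $X^*$.*

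**Proof.** Rescale so that $\alpha=1$, and append zero coordinates so that $n=d+2$. For $j\in U$, put $c_j=G-\langle b_j,u_j\rangle$. By (b), this depends only on the point $u_j$. Define $v_0=0$ and $v_{k+1}=v_k-c_{s(k)}$. The definition of $G$ gives $v_P=0$.

Let $X$ consist of the points whose last coordinate is nonnegative. For small $\varepsilon>0$, set

$$x_k=(u_k,\varepsilon v_k,0),\qquad g_j=(b_j,\varepsilon c_j,\zeta_j),\qquad x^*=(0,-1/\varepsilon,\delta),$$

where $\zeta_j\in(0,1]$ makes $g_j$ a unit vector. Then $x_{k+1}=P_X(x_k-g_{s(k)})$ and $x_P=x_0$. The closed ball $B$ of radius $\delta$ about $x^*$ lies in $X$. For small $\varepsilon$, it contains no $x_k$, and

$$\langle g_j,x_j-x^*\rangle=G-\zeta_j\delta+\varepsilon^2c_jv_j>\delta.\tag{11}$$

Rank the indices $j\in U$ first by the order of $u_j$ and then by $c_jv_j$, allowing ties. Consider

$$\langle g_j,x_i-x_j\rangle=\langle b_j,u_i-u_j\rangle+\varepsilon^2c_j(v_i-v_j).$$

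If $u_i=u_j$, this equals $\varepsilon^2(c_iv_i-c_jv_j)$. For small $\varepsilon$, it is therefore negative when $i$ has lower rank than $j$, and zero when their ranks agree.

Proceeding through the ranks $r$ in increasing order, define

$$\ell_j(y)=A_r+\lambda_r\langle g_j,y-x_j\rangle\qquad(j\text{ of rank }r).$$

Choose $A_r>0$ larger than the values of $\operatorname{dist}(\cdot,B)$ and of all earlier functions $\ell_i$ at the points of rank $r$. Then choose $\lambda_r>0$ so large that the new functions are negative at all points of lower rank and, by (11), on $B$. Let

$$f(y)=\max\Big\{\operatorname{dist}(y,B),\ \max_{j\in U}\ell_j(y)\Big\}.$$

This function is convex, Lipschitz and coercive, and $X^*=B$. Moreover $f(x_j)=\ell_j(x_j)$ for $j\in U$. Hence $f(y)<f(x_j)$ implies $\langle g_j,y-x_j\rangle<0$, so $g_j$ is a star subgradient at $x_j$. Repeating the period gives the run. □

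### 4.2. One Time Scale

**Theorem 2.** *Let $n\ge3$, let $q,M\ge1$ be integers, and let $\alpha>128q\delta/M>0$. There are a convex problem in $\mathbb R^n$, whose solution set is a ball of radius $\delta$, and a run of Algorithm 1 that never stops. Its delays are at most $(M-1)q$, its stale steps are at least $q$ apart, and $N(c,t)\le\min\{\lceil t/q\rceil,M-1\}$.*

**Proof.** We build an ordered cycle on the real line. Put $b_0=-1/2$. For $k<qM$, let $s(k)=0$ if $q$ divides $k$, and otherwise take a fresh step with $b_k=1/(4qM)$. The points $u_1,\dots,u_{qM}$ are distinct, and

$$u_k\in\big(\tfrac i2-\tfrac14,\tfrac i2\big],\qquad i=\lceil k/q\rceil.$$

Then take $M$ fresh steps, through the points $i/2-1/4$ for $i=M-1,\dots,1$ and finally to $0$. These steps have length at most $3/4$.

All nonzero points are positive and distinct, and $b_j>0$ for $j\in U\setminus\{0\}$. So (a)–(c) hold with the usual order. The last $M$ steps contribute

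$$\sum(u_k-u_{k+1})u_k\ge\tfrac12u_{qM}^2\ge M^2/32$$

to $PG$. Since $P=(q+1)M$, we have $G\ge M/(64q)$. The stale steps of a period are $q,2q,\dots,(M-1)q$, and all refer to the start of that period. This gives the claims about the delays, and Lemma 4 completes the proof. □

**Corollary 3.** *For integers $\tau,q\ge1$, let $\mathcal D_{\tau,q}$ consist of the delay sequences bounded by $\tau$ whose stale steps are at least $q$ apart. For $n\ge3$,*

$$\frac1{2C_n(1+\tau/q^2)}\le a_n(\mathcal D_{\tau,q})\le\frac{256}{1+\tau/q^2}.$$

**Proof.** These delays respect $\mu(t)=\min\{t,\tau\}/q$, for which $Q\le1+2\tau/q^2$. The first inequality follows from (10). Theorem 2 with $M=\lfloor\tau/q\rfloor+1$ gives $a_n\le128q^2/\tau$. With both of its parameters equal to $1$, it gives a run without stale steps, so $a_n\le128$. □

### 4.3. Many Time Scales

Call a budget *regular* if $\mu(1)=1$ and $\omega(t):=\mu(t)/t$ is nonincreasing. Put $W(\mu):=\sup_t\mu(t)^2/t$.

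For a regular budget and any $t_0$, apply Theorem 2 with $q=\lceil1/\omega(t_0)\rceil$ and $M=\lceil\mu(t_0)\rceil$. The resulting delays respect $\mu$, because $t/q\le\mu(t)$ for $t\le t_0$ and $M-1\le\mu(t)$ for $t\ge t_0$. Hence

$$a_n(\mu)\le\frac{256}{W(\mu)}\qquad(n\ge3).\tag{12}$$

This does not exclude $\mu(t)=\sqrt t$. To reach the series in (10), we combine excursions of many sizes in a single plane.

For $R\in\{1,4,16,\dots\}$, the *excursion of size $R$* starts at $0\in\mathbb R^2$ and visits

$$z_l=\Big(\xi_l,\ \frac{(-1)^l}8\Big(1+\frac{\xi_l}R\Big)\Big),\qquad\xi_l=\frac l{64R},\qquad l=1,\dots,64R^2-1.$$

It then moves to $(R,0)$ and returns to $0$ along the axis in steps of length $1/2$. It takes $64R^2+2R$ steps, all fresh. At each nonzero point $z$ visited, let $b(z)$ be $z$ minus its successor. Also put $b(-\frac12,0)=(-\frac12,0)$. Excursions of different sizes share only points on the axis, so $b$ is well defined. All steps have length less than $1$.

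**Lemma 5.** *The points of finitely many excursions, together with $(-\frac12,0)$, have a total order with least element $0$ such that $z'\prec z$ implies $\langle b(z),z'-z\rangle<0$.*

**Proof.** List $0$, then $(-\frac12,0)$, then the points of the positive axis from left to right. The claim is clear for these. List the remaining points by decreasing $R$ and, for equal $R$, by increasing $l$.

Let $z=z_l$ belong to the excursion of size $R$. Then $b(z)=(-1/(64R),(-1)^l\beta)$ with $1/8<\beta\le1/2$. Put $\sigma=1/(8R)$ and $\kappa=1/(64R\beta)$, so that $\sigma/4\le\kappa<\sigma$. A point $z'=(\xi',y')$ satisfies the required inequality if

$$|y'|<\tfrac18+\kappa\xi'+(\sigma-\kappa)\xi_l.$$

This holds for the axis points, since $y'=0$ and $\xi'\ge-1/2$. It holds for the other points of larger excursions, since there $\xi'>0$ and $|y'|\le\frac18+\sigma\xi'/4$. It holds for the earlier points $z_{l'}$ of the same excursion, since there $|y'|=\frac18+\sigma\xi'$ and $\xi'<\xi_l$. □

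**Theorem 3.** *Let $n\ge4$, and let $\mu$ be a regular budget. Then*

$$a_n(\mu)>0\quad\Longleftrightarrow\quad\sum_{t=1}^\infty\Big(\frac{\mu(t)}t\Big)^2<\infty.$$

*If the series diverges, then for all $\alpha,\delta>0$ there are periodic delays respecting $\mu$ and a convex problem as in Lemma 4 on which Algorithm 1 has a run that never stops.*

**Proof.** Sufficiency is (10). Suppose that the series diverges. If $W(\mu)=\infty$, use the runs leading to (12). Otherwise $\omega(t)\to0$, and divergence gives $\mu(t)\to\infty$. By Lemma 4, it suffices to construct planar ordered cycles that respect $\mu$ and have arbitrarily large gain.

**Step 1: the scales.** Choose $t_1\in\mathbb D$ with $\mu(t_1)\ge8$. Let $t_{i+1}$ be the least element of $\mathbb D$ such that

$$\mu(t_{i+1})\ge2\mu(t_i)\quad\text{and}\quad\omega(t_{i+1})\le\omega(t_i)/2.$$

Then $t_1\ge8$ and $t_{i+1}\ge4t_i$. Put $h(t)=\mu(t)^2/t=t\omega(t)^2$. By Cauchy condensation, $\sum_{t\in\mathbb D}h(t)=\infty$.

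Consider the part of this sum with $t_i\le t<t_{i+1}$. One of the two conditions fails at $t_{i+1}/2$. If the first fails, this part is at most $8h(t_i)$. If the second fails, then $\omega(t_{i+1})\ge\omega(t_{i+1}/2)/2>\omega(t_i)/4$, and this part is at most $t_{i+1}\omega(t_i)^2\le16h(t_{i+1})$. Therefore $\sum_ih(t_i)=\infty$.

Let $q_i\in\mathbb D$ satisfy $2/\omega(t_i)\le q_i<4/\omega(t_i)$. The $q_i$ are strictly increasing, and $2\le q_i\le t_i/2$. Moreover,

$$\Sigma:=\sum_{i=1}^m\frac{t_i}{q_i^2}\ge\frac1{16}\sum_{i=1}^mh(t_i)\longrightarrow\infty\qquad(m\to\infty).$$

Fix $m$, and put $P=t_m$ and $\lambda=1/(20\sqrt\Sigma)$. Let $R_i$ be the largest element of $\{0,1,4,16,\dots\}$ not exceeding $\lambda t_i/q_i$. The even integers $L_i=64R_i^2+2R_i$ satisfy

$$\sum_{i\le m}L_i/t_i\le66\lambda^2\Sigma<1/6.\tag{13}$$

**Step 2: the cycle.** For each level $i\le m$, split $\{0,\dots,P-1\}$ into consecutive *blocks* of length $t_i$. The first $L_i$ indices of a block form its *head*. A block is *active* if it meets no head of a higher level. The heads of active blocks are pairwise disjoint. For every active block of a level $i$ with $R_i>0$, do the following.

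- Perform the excursion of size $R_i$ during its head.
- For each odd multiple $e$ of $q_i$ in the block such that neither $e-2$ nor $e-1$ lies in any head, perform a *reuse*. Step $e-2$ uses the stale vector $(\frac12,0)$ obtained at $(R_i,0)$ during this block's excursion, and moves from $0$ to $(-\frac12,0)$. Step $e-1$ is fresh and returns to $0$.

Different reuses have different even values of $e$, so they do not overlap. Every other step is fresh and uses the zero vector at the origin. By Lemma 5, this is an ordered cycle.

**Step 3: the budget.** Fix $c$ and $t$. A stale step of level $i$ counted by $N(c,t)$ lies in the same level-$i$ block as $c$. The levels with $t_i\le t$ therefore contribute at most

$$\sum_{t_i\le t}\frac{t_i}{2q_i}\le\sum_{t_i\le t}\frac{\mu(t_i)}4\le\frac{\mu(t)}2.$$

Let $l$ be the first level with $t_l>t$, if there is one. For every stale step $k$ of level at least $l$, the number $k+2$ is divisible by $q_l$. These levels contribute at most $\lceil t/q_l\rceil<\mu(t)/2+1$. Hence $N(c,t)<\mu(t)+1$, and the delays respect $\mu$.

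**Step 4: the gain.** By (13), the heads cover at most $P/6$ indices. Fix a level $i$ with $R_i>0$.

The first index of an inactive block lies in a higher head. Either this index is divisible by $t_{i+1}$, or the preceding level-$i$ block lies entirely in that head. The proportion of inactive blocks is thus at most $1/4+1/6$. Consequently, the active blocks contain at least $7P/(24q_i)$ odd multiples $e$ of $q_i$.

Suppose that $e-2$ or $e-1$ lies in a head of level $j$. Then $t_j>q_i$, since otherwise these would be the last two indices of a level-$j$ block. So $e-q_i,\dots,e-1$ lie in one level-$j$ block. Its head is an initial segment of even length and therefore contains all of them. This excludes at most $P/(6q_i)$ values of $e$.

At least $P/(8q_i)$ reuses of level $i$ remain, and each contributes $R_i/2$ to $PG$. Since $R_i\ge(\lambda t_i/q_i-1)/4$ for all $i$, and $\sum_i1/q_i\le1$,

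$$G\ge\sum_{i\le m}\frac{R_i}{16q_i}\ge\frac1{64}\Big(\frac{\sqrt\Sigma}{20}-1\Big).$$

The right side tends to infinity with $m$. □

**Remark 3.** *For $\gamma\ge0$, the budget $\mu(t)=\max\{1,\sqrt t\,(1+\ln t)^{-\gamma}\}$ is regular. In every dimension $n\ge4$, its critical ratio is positive exactly when $\gamma>1/2$.*

## 5. Conclusions

We answered a precise form of the reuse question of [4] for constant step sizes and semistrictly quasi-convex objectives. In each dimension $n\ge4$, a regular reuse budget admits a uniformly safe ratio $\alpha/\delta$ exactly when $\sum_t(\mu(t)/t)^2$ converges. Restricting the problem to convex, Lipschitz, coercive objectives does not weaken this condition. For bounded delays with separated stale steps, we also found the order of the critical step size in each dimension $n\ge3$.

The constant $C_n$ is large and has not been optimized, so the improvement over earlier bounds concerns the dependence on the delays. For general budgets, (10) and (12) leave a quantitative gap. The examples use a half-space constraint, and we have not determined the exact criterion for unconstrained problems, for $n\le3$, or for independent random delays.
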